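\documentclass[11pt]{article}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\usepackage{amssymb}
\usepackage{amsmath}
\numberwithin{equation}{section}
\newcommand{\K}{{\cal K}}
\newcommand{\Pc}{{\cal P}}
\newcommand{\Hc}{{\cal H}}

\begin{document}
\begin{center}
{\LARGE\bf The distribution of the maximum}\\[1ex]
{\LARGE\bf of an ARMA process:}\\[1ex]
{\LARGE\bf the remainder in the eigenvalue series}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{1cm}

\noindent
{\bf Abstract:}~~Let $M_n$ be the largest of $n$ observations from a stable ARMA$(p,q)$ process. For second order autoregressions, Withers and Nadarajah expanded $P(M_n\leq x)$ in powers of the eigenvalues of a kernel, assuming that the kernel can be diagonalized. We remove this assumption and bound the resulting remainder. Suppose that the innovation density is square integrable with an exponential weight, and that the start is stationary or fixed. Then, uniformly in $x$,
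$$
\Big|P(M_n\leq x)-\sum\beta_\lambda(n)\lambda^n\Big|\leq (C/n)^{n/(2d)},\qquad n\geq d=\max(p,q+1).
$$
The sum is over a suitable set of at most $n$ leading eigenvalues, and the $\beta_\lambda$ are polynomials. The order $n\log n$ of the exponent is best possible for this class.

For stationary Gaussian AR(2) processes whose second coefficient is nonnegative, we prove that the full series is exact. Its eigenvalues are real, and its truncation error has an explicit bound. When that coefficient is negative, non-real eigenvalues occur. We also give a first order autoregression with a fixed start for which the series fails, although its terms are multiples of powers of distinct positive numbers.

\noindent
{\bf Keywords:}~~ARMA process; Eigenvalue expansion; Maximum; Persistence.

\section{Introduction and summary}

For a process $\{X_i\}$, set $M_n=\max_{i=1}^nX_i$ and $u_n=P(M_n\leq x)$. The decay of $u_n$ for linear time series has been studied under the name of persistence, see Baumgarten (2014), Dembo {\it et al.} (2019) and Aurzada and Worf (2026). Aurzada {\it et al.} (2021) show that $u_n=\lambda^{n+o(n)}$ for moving averages and for two classes of autoregressions: those with nonpositive coefficients, and light tailed ones whose absolute coefficients sum to less than 1. Hinrichs {\it et al.} (2020) obtain $u_n\sim\beta\lambda^n$ for first order autoregressions, and Champagnat and Villemonais (2023) give general criteria for such behaviour. These results concern the leading term at a fixed level. Exact formulas are known for special first order models, see Majumdar and Dhar (2001), Larralde (2004) and Alsmeyer {\it et al.} (2023).

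The closest work is Theorem 3.2 of Withers and Nadarajah (2010), referred to below as WN; see also Withers and Nadarajah (2020). It writes $u_n$ as a series in powers of {\it all} the eigenvalues of a kernel. It concerns AR(2) processes with a differentiable innovation density and coefficients satisfying $r_1>0$, $r_1^2+r_2>0$. Its main hypothesis is that the kernel has diagonal Jordan form, in the sense that it is the sum of its eigenfunction series. This is a strong hypothesis for a non-symmetric kernel, which need not have any nonzero eigenvalues. We have found no verification of it in a nontrivial case with $r_1r_2\neq0$, and no quantitative bound on the error of the series without it. This paper provides both, working with the transfer operator of the process.

Let $\{e_i\}$ be independent with common density $f$. Our model is
\begin{equation}
X_i=\sum_{j=1}^pr_jX_{i-j}+e_i+\sum_{j=1}^q\theta_je_{i-j}.\label{model}
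\end{equation}
Set $d=\max(p,q+1)$. We realize (\ref{model}) in the usual way as
$$
X_i=Y_i+\sum_{j=1}^q\theta_jY_{i-j},\qquad Y_i=\sum_{j=1}^pr_jY_{i-j}+e_i,
$$
with state $Z_i=(Y_i,\ldots,Y_{i-d+1})$. We assume throughout that
\begin{itemize}
\item[(A1)] the roots of $z^p-r_1z^{p-1}-\cdots-r_p$ lie in $|z|<1$;
\item[(A2)] $\int f(w)^2e^{a|w|}dw<\infty$ for some $a>0$;
\item[(A3)] $Z_0$ is independent of $e_1,e_2,\ldots$, and $Ee^{a|Z_0|}<\infty$ for some $a>0$.
\end{itemize}
Every bounded density with an exponential moment satisfies (A2). Condition (A3) covers both a fixed start and the stationary process.

In Section 2, we define the transfer operator and the term $\beta_\lambda(n)\lambda^n$ contributed by each nonzero eigenvalue $\lambda$.

In Section 3, we show that at most $n$ of these terms give $u_n$ to within $(C/n)^{n/(2d)}$, uniformly in $x$. No condition on signs, smoothness or Jordan form is needed. For the stationary process we also show that a single eigenvalue suffices uniformly over high levels. This covers the levels $x=x_n$ of extreme value theory, which WN exclude from their one term approximation.

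In Section 4, we take $f$ normal. For every stationary AR$(p)$ process the remainder improves to $\exp(-cn^{1+1/p})$ for large $n$. For AR(2) with $r_2\geq0$ we prove diagonalizability, and for the stationary process we obtain
$$
u_n=\sum_{j=1}^\infty b_j\nu_j^{n-1},\qquad n\geq2,
$$
with $\nu_j$ real and $b_j\geq0$. For normal innovations this settles the case $r_1,r_2>0$ emphasized by WN. The same formula holds for all finite sums of independent stationary Gaussian AR(1) processes.

In Section 5, we show that the remainder of Section 3 cannot be dropped in general, that its order is best possible over the ARMA class, and that Jordan blocks occur. We do not decide whether the series is exact for every {\it stationary pure} autoregression, nor whether the constant $1/(2d)$ is the best one.

We write $C,c$ for positive constants that may depend on the coefficients, on $f$ and on the law of $Z_0$, but not on $x$ or $n$. Function spaces are complex, and eigenvalues are counted with algebraic multiplicity. The singular values of a compact operator $T$ are $s_1(T)\geq s_2(T)\geq\cdots$, and $\|T\|_2$ is its Hilbert--Schmidt norm.

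\section{Solutions using a transfer operator}

Write $Z_i=AZ_{i-1}+e_i{\bf b}$ and $X_i=\ell(Z_i)$. Here $A$ is the companion matrix with first row ${\bf r}=(r_1,\ldots,r_p,0,\ldots,0)$, ${\bf b}=(1,0,\ldots,0)'$, and $\ell$ is linear. By (A1) we can choose a norm on $R^d$ and $\kappa<1$ such that $|Ay|\leq\kappa|y|$.

By (A2) and the Cauchy--Schwarz inequality, $e_1$ has an exponential moment. By Jensen's inequality, so does the stationary law $\pi$, the law of $\sum_{j\geq0}e_{-j}A^j{\bf b}$. Let $g$ be the density of $Z_d-A^dZ_0$, an invertible linear image of $(e_1,\ldots,e_d)$. Fix $\delta>0$ so small that
$$
\int f(w)^2e^{2\delta|w{\bf b}|}dw,\qquad\int g(z)^2e^{2\delta|z|}dz,\qquad Ee^{\delta|Z_0|}
$$
are finite. Set $\Hc=L_2(R^d,e^{-2\delta|y|}dy)$. The use of an exponential weight to gain compactness follows Aurzada {\it et al.} (2021). For $-\infty<x\leq\infty$, set
\begin{align*}
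\Pc\phi(y)&=E\phi(Ay+e_1{\bf b}),&\Pi\phi(y)&=1\{\ell(y)\leq x\}\phi(y),\\
\K&=\K_x=\Pc\Pi,&\Lambda\phi&=\Lambda_x\phi=E\,(\K^d\phi)(Z_0).
\end{align*}
By the Markov property,
\begin{equation}
u_n=\Lambda(\K^{n-d}1),\qquad n\geq d.\label{un}
\end{equation}

\begin{lemma}\label{basic}
On $\Hc$, the norms $\|\K_x\|$, $\|\K_x^d\|_2$ and $\|\Lambda_x\|$ are bounded uniformly in $x$. Also $\K_x^d$ and $\Lambda_x$ are norm continuous in $x\in(-\infty,\infty]$.
\end{lemma}

\noindent{\bf Proof:}
Set $\bar y=(y_1,\ldots,y_{d-1})$. Then $\Pc\phi(y)=\int\phi(v,\bar y)f(v-{\bf r}y)dv$, and $|(v,\bar y)|\leq\kappa|y|+|(v-{\bf r}y){\bf b}|$. By the Cauchy--Schwarz inequality,
$$
|\Pc\phi(y)|^2e^{-2\delta|y|}\leq Ce^{-2\delta(1-\kappa)|y|}\int|\phi(v,\bar y)|^2e^{-2\delta|(v,\bar y)|}dv.
$$
Use $|y|\geq c|y_d|$, and integrate over $y_d$ and then over $\bar y$. This gives $\|\K_x\|\leq\|\Pc\|<\infty$.

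Given $Z_0=y$, each of $X_1,\ldots,X_d$ is a nonconstant affine function of $z=Z_d$. So $\K_x^d$ has the kernel
$$
k_x(y,z)=g(z-A^dy)\,1\{X_1\leq x,\ldots,X_d\leq x\}
$$
with respect to Lebesgue measure, and
$$
\int k_x(y,z)^2e^{2\delta|z|}dz\leq\int g(z-A^dy)^2e^{2\delta|z|}dz\leq Ce^{2\delta\kappa|y|}.
$$
Hence $\|\K_x^d\|_2^2\leq C\int e^{-2\delta(1-\kappa)|y|}dy$ and $\|\Lambda_x\|\leq CEe^{\delta|Z_0|}$. Continuity follows from the same bounds by dominated convergence.
$\Box$

\medskip
Since $\K^d$ is compact, the nonzero spectrum of $\K$ consists of isolated eigenvalues of finite multiplicity. Let $Q_\lambda$ be the Riesz projection of such an eigenvalue. Define $\beta_\lambda$ by
\begin{equation}
\beta_\lambda(n)\lambda^n=\Lambda(\K^{n-d}Q_\lambda1).\label{term}
\end{equation}
Then $\beta_\lambda$ is a polynomial of degree less than the size of the largest Jordan block of $\lambda$. In particular it is constant if $\lambda$ is simple. For fixed $x$ and $\epsilon>0$, the spectral radius formula gives
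\begin{equation}
u_n=\sum_{|\lambda|\geq\epsilon}\beta_\lambda(n)\lambda^n+o(\epsilon^n),\label{soft}
\end{equation}
the sum being over distinct eigenvalues.

A finite sum of this form is $o(\epsilon^n)$ only if all its polynomials vanish. So {\it the terms (\ref{term}) are determined by the sequence $u_n$}. In particular, suppose that $u_n=\sum b_j\nu_j^n$ for large $n$, with absolute convergence and $\nu_j\rightarrow0$. Then this series becomes $\sum\beta_\lambda(n)\lambda^n$ when equal $\nu_j$ are collected. The validity of such an expansion therefore does not depend on the kernel used to derive it.

\section{The case of a general density}

The relation (\ref{soft}) gives no control when $\epsilon\rightarrow0$ or when $x$ varies. Our first main result does.

\begin{theorem}\label{main}
Suppose that (A1)--(A3) hold. There is a constant $C$ with the following property. For every real $x$ and $n\geq d$ there is $\rho\in(0,Cn^{-1/(2d)}]$ such that $\K_x$ has at most $n$ eigenvalues with $|\lambda|>\rho$, and
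\begin{equation}
\Big|P(M_n\leq x)-\sum_{|\lambda|>\rho}\beta_\lambda(n)\lambda^n\Big|\leq(C/n)^{n/(2d)}.\label{fact}
\end{equation}
\end{theorem}

We cut the spectrum along a circle on which the resolvent can be bounded. This device is classical in the theory of non-selfadjoint operators. It rests on three known facts.
\begin{itemize}
\item[(F1)] Weyl's inequality: if $T$ is compact, with eigenvalues $\lambda_j$ in order of decreasing modulus, then $\prod_{j\leq k}|\lambda_j|\leq\prod_{j\leq k}s_j(T)$. See Gohberg and Krein (1969, Chapter II).
\item[(F2)] If $F$ has finite rank and $\det(I-F)\neq0$, then $\|(I-F)^{-1}\|\,|\det(I-F)|\leq\prod_j(1+s_j(F))$. See Gohberg and Krein (1969, Chapter V).
\item[(F3)] Let $\Delta$ be analytic in $|z|\leq2eR$, with $\Delta(0)=1$ and $|\Delta|\leq e^L$. Let $0<\eta<1$. Then $\log|\Delta(z)|\geq-\{2+\log(3e/(2\eta))\}L$ in $|z|\leq R$, outside discs whose radii sum to at most $4\eta R$. See Levin (1980, Chapter I, Theorem 11).
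\end{itemize}

\begin{lemma}\label{circle}
Let $T$ be a compact operator on a Hilbert space, and let $t>0$. Set
$$
L(t)=\sum_{j:\ 24ts_j(T)>1}\log\{1+24ts_j(T)\}.
$$
Then $T$ has at most $L(t)$ eigenvalues of modulus at least $1/(2t)$. Also there is $\tau\in[t,2t]$ such that, for $|z|=\tau$, $I-zT$ is invertible and $\|(I-zT)^{-1}\|\leq2e^{8L(t)}$.
\end{lemma}

\noindent{\bf Proof:}
Write $L=L(t)$. If there are $k$ such eigenvalues, then (F1) gives $12^k\leq\prod_{j\leq k}24ts_j(T)\leq e^L$. So $k\leq L$.

Split the singular value decomposition as $T=T_0+T_1$, where $T_0$ contains the terms with $24ts_j(T)>1$. For $|z|\leq12t$ we have $\|zT_1\|\leq1/2$, and
$$
I-zT=(I-F(z))(I-zT_1),\qquad F(z)=zT_0(I-zT_1)^{-1}.
$$
Here $s_j(F(z))\leq24ts_j(T_0)$. So $\Delta(z)=\det(I-F(z))$ is analytic, with $\Delta(0)=1$ and $|\Delta|\leq e^L$.

Apply (F3) with $R=2t$ and $\eta=1/32$. The exceptional discs have diameters summing to at most $t/2$, so they miss some circle $|z|=\tau$ with $t\leq\tau\leq2t$. On this circle $|\Delta|\geq e^{-7L}$, since $2+\log(48e)<7$. Now (F2) gives $\|(I-F(z))^{-1}\|\leq e^{8L}$.
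$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{main}:}
Apply Lemma \ref{circle} to $T=\K^d$. Set $\rho=\tau^{-1/d}$ and $Q=\sum_{|\lambda|>\rho}Q_\lambda$. Then $Q$ is also the Riesz projection of $T$ for its spectrum outside the circle of radius $1/\tau$. Write $n-d=md+k$ with $0\leq k<d$, so that $m\geq n/d-2$. We have
$$
T^m(I-Q)=\frac1{2\pi i}\oint_{|\zeta|=1/\tau}\zeta^{m-1}(I-T/\zeta)^{-1}d\zeta.
$$
By (\ref{un}), (\ref{term}) and Lemma \ref{basic},
\begin{equation}
\Big|u_n-\sum_{|\lambda|>\rho}\beta_\lambda(n)\lambda^n\Big|=\big|\Lambda(T^m(I-Q)\K^k1)\big|\leq Ct^{-m}e^{8L(t)}.\label{key}
\end{equation}
Since $\log(1+v)\leq v^2$ for $v\geq1$, we have $L(t)\leq576t^2\|T\|_2^2\leq C_0t^2$, where $C_0\geq1$ does not depend on $x$.

Take $t=(n/C_0)^{1/2}$. Then $L(t)\leq n$, which bounds the number of eigenvalues used, and $\rho\leq(C_0/n)^{1/(2d)}$. The right side of (\ref{key}) is at most $Cn(C_0e^8)^nn^{-n/(2d)}$. This gives (\ref{fact}) with a larger $C$.
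$\Box$

\subsection{High levels}

At high levels the leading eigenvalue approaches 1, but the others stay away from the unit circle. The approach here is that of spectral perturbation for rare events, as in Keller (2012).

\begin{theorem}\label{high}
Suppose that (A1), (A2) hold and that the process is stationary. Let $x^*\leq\infty$ be the right endpoint of the law of $X_1$. There are $x_0<x^*$ and $\rho<1$ such that, for $x_0\leq x<x^*$, $\K_x$ has just one eigenvalue $\lambda_1(x)$ with modulus above $\rho$. It is simple and positive, and its weight $\beta_1(x)$ satisfies
$$
|P(M_n\leq x)-\beta_1(x)\lambda_1(x)^n|\leq C\rho^n,\qquad n\geq d.
$$
As $x\uparrow x^*$, both $\lambda_1(x)$ and $\beta_1(x)$ tend to 1. So the relative error is exponentially small along every sequence $x_n\uparrow x^*$.
\end{theorem}

\noindent{\bf Proof:}
Set $\K_*=\K_{x^*}$, $\sigma=\inf\{i\geq1:X_i>x^*\}$ and $h(y)=P_y(\sigma=\infty)$, where the subscript gives $Z_0$. Then $\pi(h)=1$. As $\pi$ has a density, $h\neq0$ in $\Hc$.

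Let $\phi$ be bounded and continuous. For $m\leq n$,
$$
\big|\K_*^n\phi(y)-E_y[\phi(Z_n);\sigma>m]\big|\leq P_y(m<\sigma<\infty)\sup|\phi|.
$$
As $n\rightarrow\infty$ the expectation tends to $\pi(\phi)P_y(\sigma>m)$, because $Z_n$ converges in law to $\pi$ from every start. Letting $m\rightarrow\infty$ shows that $\K_*^n\phi\rightarrow\pi(\phi)h$ pointwise and boundedly, and so in $\Hc$. In particular $\K_*h=h$.

Let $Q_*$ be the Riesz projection of $\K_*$ for $|\lambda|\geq1$. It has finite rank and the functions $\phi$ above are dense, so they are mapped onto its range. The powers of $\K_*$ therefore converge on this range. A matrix with convergent powers and no eigenvalue in $|\lambda|<1$ is the identity. So $Q_*\phi=\pi(\phi)h$. Thus 1 is a simple eigenvalue, and the rest of the spectrum lies in $|\lambda|<\rho$ for some $\rho<1$.

By Lemma \ref{basic}, $\K_x^d\rightarrow\K_*^d$ in norm as $x\uparrow x^*$. So for $x$ near $x^*$ the resolvent of $\K_x^d$ is uniformly bounded on $|\zeta|=\rho^d$. Its Riesz projection $Q^{(x)}$ for the exterior of this circle has rank one and tends to $Q_*$. On the range of $Q^{(x)}$, $\K_x$ acts as a scalar $\lambda_1(x)$ with $\lambda_1(x)^d\rightarrow1$. The contour integral used for (\ref{key}) gives
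$$
|u_n-\Lambda_x(Q^{(x)}1)\lambda_1(x)^{n-d}|\leq C\rho^n.
$$
Also $\Lambda_x(Q^{(x)}1)\rightarrow\pi(h)=1$. For $x$ near $x^*$ it follows that $\lambda_1(x)=\lim_nu_{n+1}/u_n$. So $\lambda_1(x)$ is positive and tends to 1, and $\beta_1(x)\rightarrow1$.
$\Box$

\section{The case of normal innovations}

In this section $f$ is a normal density. We first improve the remainder for autoregressions of any order, and then give cases where the series is exact.

For $q=0$ and $p\geq1$ it is convenient to let $\K$ act on $L_2(\pi)$, where it has norm at most 1. Here $\K^p\phi=\Pc^p(1_D\phi)$ with $D=(-\infty,x]^p$. Under stationarity $(Z_0,Z_p)$ is a nondegenerate normal vector, so its canonical correlations $\gamma_1,\ldots,\gamma_p$ are less than 1. In canonical coordinates, Mehler's formula shows that the singular values of $\Pc^p$ are the products $\prod\gamma_i^{k_i}$ with integers $k_i\geq0$. At most $k^p$ of these have $\sum k_i<k$. Hence on $L_2(\pi)$,
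\begin{equation}
s_j(\K^p)\leq s_j(\Pc^p)\leq C\exp(-cj^{1/p}).\label{sv}
\end{equation}

The change of space does not alter the nonzero eigenvalues or the terms (\ref{term}). Indeed $\Hc$ is continuously and densely embedded in $L_2(\pi)$. The two resolvents agree on $\Hc$ near infinity, and so everywhere off the two countable spectra. The Riesz projections therefore agree on $\Hc$. Having finite rank, they have the same ranges.

\begin{theorem}\label{gauss}
Consider a stationary Gaussian AR$(p)$ process satisfying (A1), with $p\geq1$. There are $c>0$ and $n_0$ with the following property. For every real $x$ and $n\geq n_0$ there is $\rho>0$ such that $\K_x$ has at most $n$ eigenvalues with $|\lambda|>\rho$, and
$$
\Big|P(M_n\leq x)-\sum_{|\lambda|>\rho}\beta_\lambda(n)\lambda^n\Big|\leq\exp(-cn^{1+1/p}).
$$
\end{theorem}

\noindent{\bf Proof:}
On $L_2(\pi)$ we have $\|\Lambda\|\leq1$, so (\ref{key}) holds there with $T=\K^p$. By (\ref{sv}) and (F1), the $j$th eigenvalue of $T$ has modulus at most $C\exp(-cj^{1/p})$. So there is $C_1$, not depending on $x$, such that for $t\geq2$ we have $L(t)\leq C_1(\log t)^{p+1}$, and $T$ has at most $C_1(\log t)^p$ eigenvalues of modulus at least $1/(2t)$.

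Take $\log t=\epsilon n^{1/p}$, where $8C_1\epsilon^p=1/(4p)$. Then at most $n$ eigenvalues are used. For large $n$,
$$
-m\log t+8L(t)\leq-\Big(\frac np-2-\frac n{4p}\Big)\log t\leq-\frac\epsilon{2p}\,n^{1+1/p}.
$$
The result follows from (\ref{key}).
$\Box$

\subsection{Exact solutions}

Suppose now that
\begin{equation}
{\rm cov}(X_0,X_k)=\sum_{i=1}^mw_i\alpha_i^k\quad\mbox{for }k\geq0,\qquad w_i>0,\quad-1<\alpha_i<1,\label{cov}
\end{equation}
with $0^0=1$. This is the covariance of a sum of independent AR(1) processes. Such sums are ARMA processes, and some are AR(2) processes, see Granger and Morris (1976). Their value here is that the vector of summands is a reversible Markov chain, even when $\{Z_i\}$ is not. So we can use the spectral method for hitting times of reversible chains, as in Aldous and Brown (1992). For a single Gaussian AR(1) process, self-adjointness is used by Aurzada and Kettner (2019) and Hinrichs {\it et al.} (2020).

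Let $1=\mu_1>\mu_2\geq\mu_3\geq\cdots$ be the products $\prod|\alpha_i|^{k_i}$ with integers $k_i\geq0$, in decreasing order and with repetitions. Thus $\mu_2=\max|\alpha_i|$.

\begin{theorem}\label{exact}
Consider a stationary Gaussian ARMA process satisfying (A1) and (\ref{cov}). For every real $x$ there are real $\nu_j$ with $|\nu_j|\leq\mu_j$, and $b_j\geq0$ with $\sum b_j\leq1$, such that
\begin{equation}
P(M_n\leq x)=\sum_{j=1}^\infty b_j\nu_j^{n-1},\qquad n\geq2.\label{series}
\end{equation}
When equal $\nu_j$ are collected, this is the series of terms (\ref{term}). For all $J\geq1$ and $n\geq2$,
\begin{equation}
\Big|P(M_n\leq x)-\sum_{j=1}^Jb_j\nu_j^{n-1}\Big|\leq\frac{P(X_1>x,\ X_2\leq x,\ X_3>x)}{(1-\mu_2)^2}\ \mu_{J+1}^{n-1}.\label{explicit}
\end{equation}
\end{theorem}

\noindent{\bf Proof:}
Let $V_k=(V_{k1},\ldots,V_{km})$ have independent coordinates, the $i$th being a stationary Gaussian AR(1) process with mean 0, variance 1 and coefficient $\alpha_i$. By (\ref{cov}), $\{X_k\}$ has the same law as $\{EX_0+\sum_iw_i^{1/2}V_{ki}\}$.

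Let ${\cal M}$ be the transition operator of $\{V_k\}$ on $L_2$ of the standard normal law on $R^m$. By Mehler's formula, products of Hermite polynomials form an orthogonal basis of eigenfunctions, with eigenvalues $\prod\alpha_i^{k_i}$. So ${\cal M}$ is compact and self-adjoint, and $s_j({\cal M})=\mu_j$.

Let $h(v)=1\{EX_0+\sum w_i^{1/2}v_i\leq x\}$, and set $T\phi=h{\cal M}(h\phi)$. Then $T$ is compact and self-adjoint, and
$$
u_n=\langle T^{n-1}h,h\rangle,\qquad n\geq1.
$$
Let $\nu_j$ be its nonzero eigenvalues in order of decreasing modulus, with orthonormal eigenfunctions $\phi_j$. Set $b_j=|\langle h,\phi_j\rangle|^2$. If the list is finite, continue it with $\nu_j=b_j=0$. Then $|\nu_j|=s_j(T)\leq\mu_j$ and $\sum b_j\leq\|h\|^2\leq1$. The spectral theorem gives (\ref{series}). Its terms agree with (\ref{term}) by the uniqueness noted after (\ref{soft}).

Finally, $1-\nu_j\geq1-\mu_2$ for $j\geq2$. So
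$$
(1-\mu_2)^2\sum_{j\geq2}b_j\leq\|(I-T)h\|^2=u_1-2u_2+u_3.
$$
By stationarity the right side is $P(X_1>x,X_2\leq x,X_3>x)$. Since $|\nu_j|\leq\mu_{J+1}$ for $j>J$, (\ref{explicit}) follows.
$\Box$

\medskip
We now return to the model of WN. The next result shows that the spectrum is real at every level if and only if $r_2\geq0$. The proof of (b) uses reflection positivity about a site, an idea from statistical mechanics, see Fr\"ohlich {\it et al.} (1978).

\begin{theorem}\label{ar2}
Let $X_i=r_1X_{i-1}+r_2X_{i-2}+e_i$ satisfy (A1), with normal innovations.
\begin{itemize}
\item[(a)] If $r_2\geq0$, then the stationary process satisfies (\ref{cov}), the $\alpha_i$ being roots of $z^2-r_1z-r_2$. So (\ref{series}) and (\ref{explicit}) hold for every $x$.
\item[(b)] If $r_2\geq0$, then for every $x$ the nonzero eigenvalues of $\K_x$ are real, with Jordan blocks of size one. For $n\geq3$, $\K_x^n=\sum_\lambda\lambda^nQ_\lambda$ in operator norm on $L_2(\pi)$. From every fixed start, $P(M_n\leq x)=\sum_\lambda\beta_\lambda\lambda^n$ for $n\geq5$.
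\item[(c)] If $r_2<0$, then $\K_x$ has a non-real eigenvalue for all sufficiently negative $x$.
\end{itemize}
\end{theorem}

\noindent{\bf Proof:}
By an affine change of the process and the level, take $e_i$ standard normal.

(a) For $r_2=0$ the process is AR(1). For $r_2>0$ the roots satisfy $\alpha_1>0>\alpha_2$, and
$$
{\rm cov}(X_0,X_k)=\frac1{(\alpha_1-\alpha_2)(1-\alpha_1\alpha_2)}\Big\{\frac{\alpha_1}{1-\alpha_1^2}\,\alpha_1^k+\frac{-\alpha_2}{1-\alpha_2^2}\,\alpha_2^k\Big\}.
$$
Both weights are positive.

(b) Set $W\phi(y_1,y_2)=\phi(y_2,y_1)$. Since $\pi$ is symmetric, $W$ is self-adjoint on $L_2(\pi)$, and $W^2=I$. Set $G=\Pc W$. In terms of the stationary process,
$$
G\phi(X_0,X_{-1})=E[\phi(X_0,X_1)\mid X_0,X_{-1}].
$$
So $G$ commutes with $\Pi$, which is multiplication by $1\{y_1\leq x\}$.

Given $X_0$, the variables $X_1$ and $X_{-1}$ are jointly normal. They have a common mean $a(X_0)$, a common variance $v^2$, and correlation $r_2\in[0,1)$. So in law
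$$
X_{\pm1}=a(X_0)+v\{r_2^{1/2}\xi+(1-r_2)^{1/2}\xi_\pm\},
$$
where $\xi,\xi_+,\xi_-$ are standard normal, independent of each other and of $X_0$. Hence
$$
\langle G\phi,\phi\rangle=E\big[\phi(X_0,X_1)\overline{\phi(X_0,X_{-1})}\big]=E\,\big|E[\phi(X_0,X_1)\mid X_0,\xi]\big|^2\geq0.
$$
So $G$ has a nonnegative square root $B$, which also commutes with $\Pi$.

The operators $S=BWB$ and $T=\Pi S\Pi$ are self-adjoint. From $\K=B(BW\Pi)$ and $(BW\Pi)B=S\Pi$ we obtain
\begin{equation}
T^3=\Pi BW\Pi\,\K^2B,\qquad\K^n=BS\,T^{n-2}BW\Pi\quad\mbox{for }n\geq3.\label{sym}
\end{equation}
The first identity shows that $T^3$ is compact. Being self-adjoint, $T$ is compact too. Write $T=\sum\lambda E_\lambda$, with $\lambda$ real and $E_\lambda$ orthogonal projections. The second identity gives
$$
(\zeta-\K)^{-1}=\zeta^{-1}+\zeta^{-2}\K+\zeta^{-3}\K^2+\zeta^{-3}BS\,T(\zeta-T)^{-1}BW\Pi,
$$
first for large $|\zeta|$ and then by continuation. So the nonzero poles of the resolvent are real and simple, with residues $Q_\lambda=\lambda^{-2}BSE_\lambda BW\Pi$. Now (\ref{sym}) gives $\K^n=\sum\lambda^nQ_\lambda$.

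For a fixed start $y$, the law of $Z_2$ is normal and nondegenerate, with covariance at most that of $\pi$. Its density with respect to $\pi$ is therefore in $L_2(\pi)$. So $\Lambda$ is bounded on $L_2(\pi)$, and (\ref{un}) gives the last statement of (b).

(c) Take $x<0$. The kernel of $\K^2$ with respect to Lebesgue measure is $k(y,z)1_D(z)$, where
$$
k(y,z)=f(z_2-r_1y_1-r_2y_2)\,f(z_1-r_1z_2-r_2y_1).
$$
By (\ref{sv}), $\K^2$ is of trace class. The trace of such an operator is the sum of its eigenvalues (Lidskii's theorem, see Gohberg and Krein, 1969, Chapter III). It is also the integral of the kernel over the diagonal, if the kernel is continuous at almost every diagonal point (Brislawn, 1988). So, summing with multiplicity,
$$
t_2=\sum\lambda^2=\int_Dk(y,y)dy,\qquad t_4=\sum\lambda^4=\int_D\int_Dk(y,z)k(z,y)dydz.
$$
If every $\lambda$ were real, we would have $t_4\leq t_2^2$.

The terms of $\log k(y,z)$ involving both $y$ and $z$ make up the bilinear form
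$$
\omega(y,z)=r_2(y_1z_1+y_2z_2)+r_1(1-r_2)y_1z_2.
$$
So $k(y,z)k(z,y)=k(y,y)k(z,z)e^{-\omega(y-z,y-z)}$. Let $\eta,\eta'$ be independent with density $k(y,y)/t_2$ on $D$. By Jensen's inequality,
$$
\log(t_4/t_2^2)\geq-E\,\omega(\eta-\eta',\eta-\eta').
$$

Set $a_0=1-r_1-r_2$, which is positive by (A1). The vector with components $v_i=|x|(x-\eta_i)$ has density on $[0,\infty)^2$ proportional to
$$
\exp\{-a_0^2(v_1+v_2)-H(v)/x^2\},
$$
where $H$ is a nonnegative quadratic form not depending on $x$. By dominated convergence, as $x\rightarrow-\infty$ its moments tend to those of two independent exponential variables of rate $a_0^2$. So
$$
x^2E\,\omega(\eta-\eta',\eta-\eta')\rightarrow4r_2/a_0^4<0.
$$
Hence $t_4>t_2^2$ for all sufficiently negative $x$.
$\Box$

\section{Cases where the diagonal series fails}

We begin with a known example, see Majumdar and Dhar (2001). For the stationary process $X_i=e_i-e_{i-1}$ and any density $f$,
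$$
P(M_n\leq0)=P(e_0\geq e_1\geq\cdots\geq e_n)=1/(n+1)!.
$$
By (\ref{soft}) every $\beta_\lambda$ vanishes, so the left side of (\ref{fact}) is $\exp\{-(1+o(1))n\log n\}$. Thus the order $n\log n$ in Theorem \ref{main} cannot be improved. Also, the series is not exact for all Gaussian ARMA processes.

WN suggest that distinct eigenvalues are enough for exactness. The next result shows that the series can fail for a pure autoregression even when no polynomial factors appear. The generating function in its proof is of the type found by Larralde (2004), whose formula it reduces to at $y=0$.

\begin{theorem}\label{laplace}
Let $X_i=rX_{i-1}+e_i$, with $0<r<1$ and $f(w)=e^{-|w|}/2$. Take $x=0$ and a fixed start $X_0=-y<0$. Then each nonzero term (\ref{term}) has $\lambda>0$ and $\beta_\lambda$ constant. However, for infinitely many $n$ the series $\sum\beta_\lambda\lambda^n$ does not converge to $P(M_n\leq0)$.
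\end{theorem}

\noindent{\bf Proof:}
In the variable $y=-X_0\geq0$ we have $\K\phi(y)=\frac12\int_0^\infty e^{-|v-ry|}\phi(v)dv$. So
$$
\K e^{-sy}=\frac{e^{-sry}}{1-s^2}-\frac{e^{-ry}}{2(1-s)},\qquad0\leq s<1.
$$
Set $a_k=\prod_{j=1}^k(1-r^{2j})^{-1}$. For $|z|<1$ define
\begin{align*}
\psi(z)&=\sum_{k\geq0}a_kz^k=\prod_{k\geq0}(1-r^{2k}z)^{-1},\\
\chi(z,y)&=\sum_{k\geq0}a_kz^k\exp(-r^{k+1}y)=\sum_{j\geq0}\frac{(-ry)^j}{j!}\,\psi(r^jz).
\end{align*}
The product formula is Euler's. Applying $\K$ term by term gives
$$
(I-z\K)\chi=\tfrac12\{\psi(z)+\psi(rz)\}e^{-ry},\qquad(I-z\K)1=1-z+\tfrac12ze^{-ry}.
$$
For $|z|<1$, $I-z\K$ is invertible on bounded functions. So near 0, $U(z)=\sum_{n\geq0}u_nz^n$, with $u_0=1$, satisfies
\begin{equation}
(1-z)U(z)=1-\frac{z\chi(z,y)}{\psi(z)+\psi(rz)}.\label{gf}
\end{equation}
This identity extends meromorphically to the plane.

The function $\chi(z,y)/\{\psi(z)\psi(rz)\}$ is entire. The entire functions $1/\psi(z)$ and $1/\psi(rz)$ have no common zero. So, apart from a possible simple pole at 1, the poles of $U$ are among the roots of
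$$
\prod_{k\geq0}\frac{1-r^{2k+1}z}{1-r^{2k}z}=-1,
$$
with at most the same multiplicity. For ${\rm Im}\,z>0$, the argument of the $k$th factor is the angle subtended at $z$ by $[r^{-2k},r^{-2k-1}]$. These intervals are disjoint, so the product maps the upper half plane into itself. Hence the roots are real and simple. They are positive, because the product is positive for $z\leq0$. By (\ref{soft}), this proves the first statement.

Suppose that $u_n=\sum\beta_\lambda\lambda^n$ for all $n\geq n_0$. Then $\beta_\lambda\lambda^{n_0}$ is bounded. Since $\K$ is Hilbert--Schmidt, $\sum\lambda^2<\infty$, and so $\sum|\beta_\lambda|\lambda^{n_0+2}<\infty$. Therefore $U(z)$ differs by a polynomial from $\sum\beta_\lambda(\lambda z)^{n_0+2}/(1-\lambda z)$. It follows that $U(-t)$ grows at most polynomially as $t\rightarrow\infty$. Also
\begin{equation}
\psi(-rt)\leq\psi(-r^2t)=(1+t)\psi(-t),\qquad t>0.\label{qeq}
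\end{equation}
So (\ref{gf}) gives, for some integer $k_0\geq0$,
\begin{equation}
|\chi(-t,y)|\leq C(1+t^{k_0})\psi(-t),\qquad t>0.\label{bound}
\end{equation}

For ${\rm Re}\,s>0$, set $\hat\psi(s)=\int_0^\infty\psi(-t)t^{s-1}dt$, and define $\hat\chi(s)$ in the same way. By (\ref{qeq}) and Fubini's theorem,
$$
\hat\psi(s+1)=(r^{-2s}-1)\hat\psi(s),\qquad\hat\chi(s)=\exp(-yr^{1-s})\hat\psi(s).
$$
Since $\hat\psi$ is analytic and not identically zero, we can fix $s$ with ${\rm Re}\,s>0$, ${\rm Re}\,r^{-s}<0$ and $\hat\psi(s)\neq0$. Then $|\hat\psi(s+k)|\rightarrow\infty$, and so $|\hat\chi(s+k)|\geq\exp(cr^{-k})$ for large integers $k$. But (\ref{bound}) and the recurrence for $\hat\psi$ give $|\hat\chi(s+k)|\leq\exp(Ck^2)$. This is a contradiction.
$\Box$

\medskip
Finally, Jordan blocks occur within the range of coefficients considered by WN, for every density satisfying (A2).

\begin{theorem}\label{jordan}
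Let $p=2$, $q=0$ and $0<r_1<2$, and let $f$ satisfy (A2). For every sufficiently large $x$ there is $r_2\in(-r_1^2,0)$ such that (A1) holds and $\K_x^2$ has a Jordan block of size two at a nonzero eigenvalue.
\end{theorem}

\noindent{\bf Proof:}
Let $r_2$ range over a closed interval ${\cal I}\subset(-r_1^2,0)$ centred at $-r_1^2/4$. Take ${\cal I}$ so short that (A1) holds on it, with a single choice of norm and of $\delta$. Let $\alpha_1,\alpha_2$ be the eigenvalues of $A$.

The operator $\Pc$ preserves the polynomials of degree at most $k$, and acts on their top degree parts by composition with $A$. So its eigenvalues on polynomials are the $\alpha_1^i\alpha_2^j$, $i,j\geq0$. Polynomials are dense in $\Hc$, since the weight has an exponential moment. The Riesz projection of a nonzero eigenvalue has finite rank and maps polynomials to polynomials, so its range consists of polynomials. The list above is therefore complete, with the correct multiplicities.

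Shortening ${\cal I}$, choose a small circle about $r_1^2/4$ that separates $\alpha_1^2,\alpha_2^2$ from the rest of the spectrum of $\Pc^2$, for all $r_2\in{\cal I}$. The part of $\Pc^2$ inside this circle is similar to $A^2=r_1A+r_2I$, which is not scalar. The discriminant of its characteristic polynomial is $r_1^2(r_1^2+4r_2)$, which has opposite signs at the two ends of ${\cal I}$.

The density $g$ does not depend on $r_2$, and translation is continuous in $L_2(e^{2\delta|z|}dz)$. So the proof of Lemma \ref{basic} shows that $\K_x^2$ is norm continuous in $(r_2,x)\in{\cal I}\times(-\infty,\infty]$. Hence for large $x$ the part of $\K_x^2$ inside the circle is two dimensional and not scalar, for every $r_2\in{\cal I}$. Its discriminant is real and continuous in $r_2$, and has opposite signs at the ends of ${\cal I}$. At a zero of the discriminant this part is a Jordan block.
$\Box$

\end{document}
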